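\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{times,amsmath,amssymb,amsthm,hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\DeclareMathOperator{\Tr}{tr}
\DeclareMathOperator{\dist}{dist}
\newcommand{\C}{\mathbb{C}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Sph}{\mathbb{S}}
\newcommand{\Pc}{\mathcal{P}}
\newcommand{\Oc}{\mathcal{O}}
\newcommand{\us}{u_{\star}}
\newcommand{\as}{\alpha_{\star}}
\newcommand{\eps}{\varepsilon}
\newcommand{\nm}[1]{\lVert #1\rVert}
\newcommand{\Fro}[1]{\lVert #1\rVert_{F}}

\title{Smoothed Pure State Tomography from Low-Weight Pauli Measurements:\\
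A Sharp Stability Threshold and a Loss without Spurious Minima}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Low-weight Pauli measurements violate the restricted isometry property and fail to determine some of the states that experiments aim to prepare. Uniqueness theorems for generic states do not say how hard recovery is near these exceptions. We study an \emph{arbitrary} $n$-qubit pure state after a Gaussian perturbation of size $\eps$. Put $d=2^n$ and let $\as\approx0.189$ be the parameter-counting constant of Linden and Wootters. For every $\alpha>\as$, with overwhelming probability the expectations of weight at most $\alpha n$ determine the perturbed state among pure states, with a condition number polynomial in $d/\eps$. The threshold is sharp. For $\alpha>2\as\approx0.379$ we build from the data a loss without spurious local minima, on which rank-one factored gradient descent recovers the state with polynomially many steps and shots. As a by-product, almost every pure state is determined among all mixed states by its marginals on $0.379n$ qubits when $n$ is large. In contrast, the recently proposed max-sliced loss has spurious local minima for almost every truth in a ball of constant radius.
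\end{abstract}

\section{Introduction}\label{sec:intro}

A pure state of $n$ qubits is a vector $\us$ in the unit sphere $\Sph_d$ of $\C^d$, $d=2^n$, taken up to a phase. Let $\Pc_k$ be the set of Pauli strings acting nontrivially on at most $k$ qubits. Tomography at weight $k$ is the problem
\begin{equation}\label{eq:qst}
\text{find }u\in\Sph_d\quad\text{such that}\quad u^\dagger Pu=y_P:=\us^\dagger P\us\quad(P\in\Pc_k).
\end{equation}
The data are equivalent to the $k$-body marginals of $\us$. Factored gradient descent (FGD) minimizes a loss directly over $u$. Its standard guarantees use the restricted isometry property (RIP), which holds for random Pauli strings of unrestricted weight \cite{liu,kyrillidis}.

Kajisa \cite{kajisa} observes that detector losses favour low weight, and that RIP then fails: the two GHZ states $(e_0^{\otimes n}\pm e_1^{\otimes n})/\sqrt2$ have the same data for every $k<n$. He works at $k=n/2$, where almost every pure state is the only solution of \eqref{eq:qst} \cite{zsz}, and introduces a max-sliced total-variation loss. He proves that its spurious local minima lie where several measurement settings tie for the maximum, and leaves that set open. He also insists that the neighbourhoods of exceptional states should be recovered, and his experiments use a structured state plus a small random vector.

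This suggests a question in the spirit of smoothed analysis \cite{st}. \emph{Does a small random perturbation make every pure state stably and efficiently recoverable from low-weight data?} A theorem about almost every state does not answer it, because it gives no condition number. A theorem about Haar-typical states does not answer it either. The states with fidelity at least $1-\eps^2$ to a given one have Haar measure $\eps^{2d-2}$, and can all lie in the exceptional set of such a theorem.

We answer the question affirmatively. Let $\as\approx0.1893$ be the root in $(0,3/4)$ of
\begin{equation}\label{eq:alpha}
\mathsf{h}(\alpha):=-\alpha\log_2\alpha-(1-\alpha)\log_2(1-\alpha)+\alpha\log_23=1 .
\end{equation}
Near weight $\as n$ the number of Pauli strings passes the number of unknowns.

\begin{theorem}[Main theorem, informal]
Let $\us$ be a Gaussian perturbation of size $\eps$ of an arbitrary pure state, and let $k=\alpha n$. With overwhelming probability the following hold.
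\begin{enumerate}
\item If $\alpha>\as$, the data determine $\us$ among pure states with condition number $\mathrm{poly}(d/\eps)$. If $\alpha<\as$, they do not determine it.
\item If $\alpha>2\as$, a loss computed from the data has $\us$ as its only local minimum, and FGD from a random start recovers $\us$ with $\mathrm{poly}(d/\eps)$ steps and shots.
\end{enumerate}
\end{theorem}

Both positive statements cover $k=n/2$ for large $n$. The unperturbed state is unknown to the algorithm. We also settle the question of the tie set: the max-sliced loss does have spurious local minima, and small perturbations do not remove them (Proposition~\ref{prop:trap}).

\begin{remark}[Related work: determination by marginals]
Linden and Wootters \cite{lw} showed that marginals on about $2n/3$ parties determine a generic pure state among all states, and obtained the constant $\as$ by counting parameters. The upper bound was lowered to $\lceil n/2\rceil+1$ in \cite{jl} and to $(n+1)/2$ for odd $n$ in \cite{hclz}. Among pure states, $n/2$ suffices for even $n\ge4$ \cite{whg,zsz}. These results are qualitative. Yu, Shi, Chiribella and Zhao \cite{yscz} prove that uniqueness among all states implies a H\"older estimate whose constants depend on the state. Explicit estimates are available when a gapped parent Hamiltonian is given \cite{cramer,yw}. Here the Hamiltonian is computed from the data and its gap is proved.

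Jones and Linden \cite{jl} also argue, by comparing numbers of unknowns and equations, that $\lfloor n/2\rfloor$ parties do not give generic uniqueness among all states. The statement recurs in \cite{zsz,kajisa}. Corollary~\ref{cor:ae} shows that it is false for large numbers of qubits. Such a count is not conclusive over the reals, where a single sum of squares can have an isolated zero.
\end{remark}

\begin{remark}[Related work: methods]
Qi and Ranard \cite{qr} find Hamiltonians in the kernel of a correlation matrix, and Huber and G\"uhne \cite{hg} turn eigenstates into ground states by squaring. Our loss combines these ideas. The exact form of our rigidity step is a flat-extension argument \cite{cf,pna}. The main difficulty is quantitative. Unlike the matrices in \cite{sst}, ours have more than $d^2$ entries but depend on only $d$ random variables. We sort vectors by their structure and balance the size of each class against a small-ball probability, a strategy familiar from \cite{rv}. Exact-rank relatives of Lemma~\ref{lem:commute} appear in \cite{kp}. The traps of Proposition~\ref{prop:trap} are modelled on the twisted states of oscillator rings \cite{wsg}.
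\end{remark}

\section{Preliminaries}\label{sec:setup}

\subsection{Smoothed tomography}

Write $m_j(n)=\lvert\Pc_j\rvert=\sum_{i\le j}\binom ni3^i$, or $m_j$ for short; the identity is included. For $j\le3n/4$ one has $2^{n\mathsf h(j/n)}/(n+1)\le m_j(n)\le2^{n\mathsf h(j/n)}$. Hence
\begin{equation}\label{eq:jstar}
j_\star(n):=\min\{j:\ m_j(n)\ge2^n\}=\as n+O(\log n).
\end{equation}
For $z,x\in\C^d$ the discrepancy of the data and the distance up to a phase are
\[
\Delta_k(z,x)=\max_{P\in\Pc_k}\lvert z^\dagger Pz-x^\dagger Px\rvert,
\qquad
\varrho(z,x)=\min_{\theta\in\R}\nm{z-e^{\mathrm i\theta}x}.
\]
A \emph{standard Gaussian} vector has independent, circularly symmetric complex Gaussian entries with $\mathbb E\lvert g_i\rvert^2=1$.

\begin{assumption}[Smoothed truth]\label{as:smooth}
The centre $u_0\in\C^d$ is arbitrary with $\nm{u_0}\le1$, and $0<\eps\le1$. For a standard Gaussian $g$, the truth is
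\[
\us=x/\nm{x},\qquad x=u_0+\eps\,g/\sqrt d .
\]
It is drawn once, and all measurements are made on copies of it.
\end{assumption}

The perturbation has norm close to $\eps$. The choice $u_0=0$ gives a Haar-random truth.

\subsection{Annihilator loss function}

Let $\Oc_j$ be the complex span of $\Pc_j$, with the inner product in which $\Pc_j$ is orthonormal.

\begin{definition}[Orbit map and cyclicity]
The \emph{orbit map} of $x\in\C^d$ is $E^j_x:\Oc_j\to\C^d$, $A\mapsto Ax$. Its matrix has the columns $Px$, $P\in\Pc_j$. The \emph{cyclicity constant} of $x$ is
\[
\kappa_j(x)=\min_{\nm{v}=1}\nm{(E_x^j)^\dagger v}.
\]
It is positive exactly when the vectors $Px$ span $\C^d$, and it is nondecreasing in $j$.
\end{definition}

\begin{definition}[Annihilator loss]\label{def:loss}
Let $h=\lfloor k/2\rfloor$ and suppose $m_h\ge d$. Extend the real data $(y_P)_{P\in\Pc_k}$ to a linear functional $y$ on $\Oc_k$, and form the Hermitian \emph{moment matrix} $G=(y(PQ))_{P,Q\in\Pc_h}$. Let $A_1,\dots,A_{m_h-d}\in\Oc_h$ be orthonormal eigenvectors for its $m_h-d$ smallest eigenvalues, and let $\Pi$ be the projector onto their span. The \emph{annihilator loss} is
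\begin{equation}\label{eq:loss}
f(u)=\sum_i\nm{A_iu}^2=\Fro{E_u^h\Pi}^2=u^\dagger Hu,\qquad H=\sum_iA_i^\dagger A_i\in\Oc_k .
\end{equation}
\end{definition}

Since $\Fro{E^h_u}^2=m_h\nm u^2$, we always have $0\preceq H\preceq m_hI$. With exact data $G=(E^h_{\us})^\dagger E^h_{\us}$. If $\kappa_h(\us)>0$, the $A_i$ are therefore a basis of the operators in $\Oc_h$ that annihilate $\us$.

\section{Main results and sketch of their proofs}\label{sec:main}

Data are exact in this section. The first theorem replaces RIP by a lower bound anchored at the truth.

\begin{theorem}[Stability theorem]\label{thm:stable}
For every $\alpha\in(\as,1]$ there are $c,C,n_0>0$ with the following property. Let $n\ge n_0$ and $\alpha n\le k\le n$, and let Assumption~\ref{as:smooth} hold with any centre and any $\eps\ge\exp(-d^c)$. Then, with probability at least $1-\exp(-d^c)$,
\begin{equation}\label{eq:stable}
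\Delta_k(u,\us)\ \ge\ (\eps/d)^{C}\,\varrho(u,\us)\qquad\text{for all }u\in\Sph_d .
\end{equation}
Conversely, let $\alpha<\as$, $k\le\alpha n$, and let $n$ be large. Then for every centre and every $\eps$, almost surely some $u\in\Sph_d$ has $\Delta_k(u,\us)=0$ and $\varrho(u,\us)>0$.
\end{theorem}

By \eqref{eq:stable}, if every expectation is known to within $\xi$, any pure state fitting the data to within $\xi$ is at distance at most $2\xi(d/\eps)^C$ from the truth. Some power of $\eps$ is necessary for $k<n$, as a GHZ centre shows. Some power of $d$ is necessary too, since two independent Haar states typically have $\Delta_k=O(\sqrt{n/d})$.

The landscape of $f$ is controlled by the cyclicity constant.

\begin{lemma}\label{lem:gap}
Let $\us\in\Sph_d$ have $\kappa:=\kappa_{h-1}(\us)>0$, and put $\gamma=(1+(2n+1)/\kappa)^{-2}$. Then $H\us=0$ and $H\succeq\gamma\,(I-\us\us^\dagger)$.
\end{lemma}

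\begin{theorem}[Landscape theorem]\label{thm:landscape}
For every $\alpha\in(2\as,1]$ there are $c,C,n_0>0$ with the following property. Let $n\ge n_0$ and $\alpha n\le k\le n$, and let Assumption~\ref{as:smooth} hold with any centre and any $\eps\ge\exp(-d^c)$. Then, with probability at least $1-\exp(-d^c)$, the constants of Lemma~\ref{lem:gap} satisfy $\kappa,\gamma\ge(\eps/d)^C$. In that case every stationary point $u$ of $f$ on $\Sph_d$ with $\varrho(u,\us)>0$ is orthogonal to $\us$, and
\[
f(\cos t\,u+\sin t\,\us)=f(u)-f(u)\sin^2t,\qquad f(u)\ge(\eps/d)^C .
\]
In particular the truth is the only local minimum of $f$, up to a phase.
\end{theorem}

\begin{corollary}\label{cor:ae}
There is an absolute constant $C$ such that, for $2\as n+C\log n\le k\le n$, almost every pure state is the unique ground state of a Hamiltonian in $\Oc_k$. It is then the only state, pure or mixed, with its $k$-body marginals.
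\end{corollary}

\subsection{Sketch of the proofs}

Full proofs are in Appendix~\ref{app:main}. In this sketch, ``rank'' counts the singular values above a threshold polynomial in $\eps/d$.

\emph{Step 1: vectors with a small orbit are rare.} Let $j\ge j_\star(n)$. If $E^j_v$ has rank less than $p$, its range is orthogonal to some vector $g$ in any fixed $p$-dimensional space. Equivalently, $v$ is orthogonal to the range of $E_g^j$. We use a few random $p$-dimensional spaces. By Gaussian concentration, any choice of one nonzero $g$ from each leaves only $p\cdot\mathrm{polylog}$ dimensions for $v$. So such $v$ have metric entropy $p\cdot\mathrm{polylog}$.

\emph{Step 2: descent on the rank.} Splitting off a small fraction of the qubits cuts the truth into more than $q^2$ independent pieces, where $q$ is a small power of $d$. A fixed linear condition of rank $p'$ holds on $q^2$ of them with probability at most $e^{-2p'q^2}$. This beats a net of size $e^{pq}$ when $p'\ge p/q$. So a vector that satisfies its condition and has rank below $p$ in fact has rank below $p/q$. After a \emph{constant} number of rounds the rank is zero, and each round costs a polynomial factor in precision. The centre plays no role. Applied to vectors nearly orthogonal to the orbit of the truth, this bounds $\kappa$ from below.

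\emph{Step 3: a cyclic vector is rigid.} Let $\kappa_{h-1}(\psi)>0$, and suppose every annihilator of $\psi$ in $\Oc_h$ annihilates $\varphi$. Then $A\psi\mapsto A\varphi$ is a well-defined operator commuting with all single-site Paulis, so it is a scalar. A quantitative version gives Lemma~\ref{lem:gap}. We also show that if the hypothesis fails only in low rank, then some $\varphi-\lambda\psi$ has a small orbit.

\emph{Step 4: stability at half the weight.} Below weight $2\as n$ the moment matrix is not available. Let $\psi$ be one piece of the truth and $\varphi$ the matching piece of a competitor with the same data. The other pieces of the truth then satisfy a linear condition that depends only on $\psi$ and $\varphi$. Steps 1 and 3 bound the entropy of those $\varphi$ for which this condition has low rank. A second descent forces $\varphi$ to be a multiple of $\psi$, and cyclicity carries this to the other pieces.

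\section{Algorithm and comparison}\label{sec:alg}

\paragraph{Algorithm.}
From estimates $\hat y_P$, form the matrix $\hat H$ of Definition~\ref{def:loss}. Draw $u^{(0)}$ uniformly from $\Sph_d$ and run projected FGD on $u^\dagger\hat Hu$:
\begin{equation}\label{eq:fgd}
u^{(t+1)}=\frac{u^{(t)}-\hat Hu^{(t)}/m}{\nm{u^{(t)}-\hat Hu^{(t)}/m}},\qquad m=m_h\le d^2 .
\end{equation}

\begin{proposition}[Convergence with noisy data]\label{prop:alg}
Let $\kappa,\gamma$ be as in Lemma~\ref{lem:gap}, and suppose $\lvert\hat y_P-y_P\rvert\le\xi\le\gamma\kappa^2/(8m^2)$ for all $P\in\Pc_k$. For $\rho\in(0,1)$, with probability at least $1-\rho$ over $u^{(0)}$, for all $t$,
\[
\sqrt{1-\lvert\us^\dagger u^{(t)}\rvert^2}\ \le\ \sqrt{d/\rho}\;e^{-\gamma t/(2m)}+\frac{4m^2}{\gamma\kappa^2}\,\xi .
\]
Moreover, every density matrix $M$ with $\lvert\Tr(PM)-y_P\rvert\le\xi$ on $\Pc_k$ has $1-\us^\dagger M\us\le m^2\xi/\gamma$.
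\end{proposition}

By Hoeffding's inequality, $\lceil2\xi^{-2}\log(2m_k/\rho)\rceil$ shots per string give accuracy $\xi$ with probability at least $1-\rho$. So in the setting of Theorem~\ref{thm:landscape}, and at fixed confidence, trace distance $\zeta$ is reached with $\mathrm{poly}(d/\eps)\,\zeta^{-2}$ shots, one eigendecomposition of size $m$, and $\mathrm{poly}(d/\eps)\log(2/\zeta)$ steps.

\paragraph{Comparison with the max-sliced loss.}
Let $n=2N$. A setting $\tau$ consists of $N$ qubits and a Pauli axis on each, and $p^\tau(u)$ is its outcome distribution. The loss of \cite{kajisa} is $L(u)=\max_\tau\nm{p^\tau(u)-p^\tau(\us)}_1$. It uses the same data as $f$ with $k=N$.

\begin{proposition}[Traps of the max-sliced loss]\label{prop:trap}
For every large $N$ there is $u_0\in\Sph_d$ such that, for almost every $\us\in\Sph_d$ with $\nm{\us-u_0}\le10^{-5}$, the loss $L$ has a local minimum of positive value.
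\end{proposition}

Take this centre and $\eps=10^{-6}$ in Assumption~\ref{as:smooth}. With overwhelming probability $L$ has a spurious local minimum and $f$ has none. Both propositions are proved in Appendix~\ref{app:alg}.

\section{Discussion}

The threshold $\as$ for stability is sharp, but the algorithm needs twice that weight. Whether polynomial-time recovery is possible in between remains open. One natural route meets an obstacle from coding theory. Suppose some pure state has all $k$-body marginals maximally mixed. For every nearby $u$, the matrix $d^{-1}\sum_{P\in\Pc_k}(u^\dagger Pu)P$ is a full-rank state with the same data as $u$. The conclusion of Corollary~\ref{cor:ae} therefore excludes such states, and $2\as$ is the constant of the quantum Hamming bound. Replacing it by $\as$ would show that the quantum Gilbert--Varshamov bound is asymptotically tight for them.

Our results are asymptotic, and we report no experiments. The proofs give an exponent $C$ of order $(\alpha-\as)^{-2}$ in Theorem~\ref{thm:stable} and $(\alpha-2\as)^{-1}$ in Theorem~\ref{thm:landscape}. These are far too large to predict practical shot counts, and we do not know the optimal exponents.

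\appendix
\section{Proofs of the main results}\label{app:main}

\subsection{Preliminaries}

The lemmas are stated on $\nu\le n$ qubits, with $D=2^\nu$. The norm of a linear map is its operator norm. Singular values are $s_1\ge s_2\ge\cdots$, continued by zeros. Recall that $s_{r+1}(X)\le\tau$ if and only if $X$ is within $\tau$ of a map of rank at most $r$. Hence $s_{r+r'+1}(X+X')\le s_{r+1}(X)+s_{r'+1}(X')$.

We drop the superscript of $E^j_x$ when it is clear. The vector $E_x^\dagger v$ has coordinates $x^\dagger Pv$, and
\begin{equation}\label{eq:basic}
\nm x\le\nm{E_x}\le\sqrt D\nm x,\qquad \Fro{E_x}=\sqrt{m_j}\,\nm x,\qquad \nm{E_x^\dagger v}=\nm{E_v^\dagger x}.
\end{equation}
A matrix unit $e_ae_b^\dagger$ on $\beta$ qubits is a combination of $2^\beta$ Pauli strings with coefficients of modulus $2^{-\beta}$. So if $O$ is a tensor product of a matrix unit and a Pauli string, acting on at most $k$ qubits in all, then
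\begin{equation}\label{eq:unit}
\lvert z^\dagger Oz-x^\dagger Ox\rvert\le\Delta_k(z,x).
\end{equation}
Next split off $\beta$ qubits and write $x=\sum_be_b\otimes\psi_b$ and $v=\sum_ae_a\otimes v_a$. Summing over all Pauli strings $Q$ on these qubits gives $\sum_Q\lvert x^\dagger(Q\otimes P)v\rvert^2=2^\beta\sum_{a,b}\lvert\psi_b^\dagger Pv_a\rvert^2$. Therefore
\begin{equation}\label{eq:block}
\kappa_{j+\beta}(x)^2\ \ge\ \lambda_{\min}\Bigl(\sum_bE^j_{\psi_b}(E^j_{\psi_b})^\dagger\Bigr).
\end{equation}

We use three standard probability estimates.
\begin{itemize}
\item \emph{Gaussian isoperimetry.} If a closed set has standard Gaussian measure at least $1/2$, a standard Gaussian is farther than $\rho$ from it with probability at most $e^{-\rho^2}$.
\item \emph{Gaussian series} \cite[Theorem 1.5]{tropp}. For $D\times m$ matrices $B_i$ with $\nm{\sum B_iB_i^\dagger},\nm{\sum B_i^\dagger B_i}\le v$, one has $\mathbb P[\nm{\sum g_iB_i}\ge s]\le(D+m)e^{-s^2/(2v)}$.
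\item \emph{Matrix Chernoff} \cite[Theorem 1.1]{tropp}. For independent $D\times D$ matrices $0\preceq X_i\preceq bI$ with $\sum\mathbb EX_i\succeq aI$, one has $\mathbb P[\lambda_{\min}(\sum X_i)\le a/2]\le De^{-a/(8b)}$.
\end{itemize}

\subsection{The four steps}

\subsubsection*{Step 1: vectors with a small orbit are rare}

\begin{lemma}\label{lem:span}
Let $m=m_j(\nu)\ge D$ and $t=\lceil C_0\nu^2\rceil$, for a suitable absolute constant $C_0$. Independent standard Gaussians $g_1,\dots,g_t\in\C^D$ satisfy $\sum_iE_{g_i}E_{g_i}^\dagger\succeq\frac{tm}4I$ with probability at least $1/2$.
\end{lemma}

\begin{proof}
For the standard basis, $\sum_aE_{e_a}E_{e_a}^\dagger=mI$ and $\sum_aE_{e_a}^\dagger E_{e_a}=DI$. Since $D\le m\le D^2$, the Gaussian series bound shows that the event $\Omega=\{\nm{E_g}^2\le C\nu m\}$ has probability at least $7/8$, for an absolute $C$. Put $X=E_gE_g^\dagger\mathbf 1_\Omega$.

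For a Pauli string $Q$, the vector $Qg$ is standard Gaussian and $E_{Qg}E_{Qg}^\dagger=QE_gE_g^\dagger Q$. So $\mathbb EX$ commutes with every $Q$ and is a scalar. By Cauchy--Schwarz,
\[
\Tr\mathbb EX=m\,\mathbb E\bigl[\nm g^2\mathbf 1_\Omega\bigr]\ge m\bigl(D-\sqrt{D(D+1)/8}\,\bigr)\ge mD/2 .
\]
Thus $\mathbb EX\succeq\frac m2I$. The Chernoff bound for $t$ copies of $X$ gives failure probability at most $De^{-t/(16C\nu)}\le1/2$.
\end{proof}

\begin{lemma}[Covering]\label{lem:cover}
Let $m_j(\nu)\ge D$, $p\ge1$ and $0<\tau\le1$. The set $\{v\in\C^D:\nm v\le1,\ s_p(E^j_v)\le\tau\}$ is covered by at most $\exp\bigl(Cp\,\nu^2\log^2(3/\tau)\bigr)$ balls of radius $13D\tau$, where $C$ is absolute.
\end{lemma}

\begin{proof}
The unit ball and the unit sphere of $\C^r$ have $\tau$-nets with at most $(3/\tau)^{2r}$ points. So we may assume $p\le D$. With $t,m$ as in Lemma~\ref{lem:span}, define for $\mathbf g=(g_1,\dots,g_t)$ the matrix
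\[
\mathbf E_{\mathbf g}=(tm)^{-1/2}\,[\,E_{g_1}\ \cdots\ E_{g_t}\,].
\]
It is linear in $\mathbf g$, and $\Fro{\mathbf E_{\mathbf g}}\le\nm{\mathbf g}$. The set $\mathcal G=\{\mathbf g:s_D(\mathbf E_{\mathbf g})\ge1/2\}$ has Gaussian measure at least $1/2$. Mirsky's inequality $\sum_i(s_i(X)-s_i(X'))^2\le\Fro{X-X'}^2$ shows that, if $\dist(\mathbf g,\mathcal G)\le\rho$, at most $16\rho^2$ of the $D$ singular values of $\mathbf E_{\mathbf g}$ are at most $1/4$.

Let $\mathcal N$ be a $\tau$-net of the unit sphere of $\C^p$ as above, and put $\rho^2=2pt\log(3/\tau)+1$. Let $\Gamma_1,\dots,\Gamma_t$ be independent $D\times p$ standard Gaussian matrices. For each $a\in\mathcal N^t$ the vector $\mathbf g(a)=(\Gamma_ia_i)_i$ is standard Gaussian. Consider the two properties
\[
\dist(\mathbf g(a),\mathcal G)\le\rho\ \text{ for all }a\in\mathcal N^t,\qquad\qquad\sum_i\Fro{\Gamma_i}^2\le2tD^2 .
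\]
The first fails with probability at most $1/e$, by isoperimetry and a union bound. The second fails with probability at most $1/2$, by Markov's inequality. Fix matrices with both properties. Let $W_a$ be spanned by the left singular vectors of $\mathbf E_{\mathbf g(a)}$ with singular value at most $1/4$. Then $\dim W_a\le16\rho^2$.

Take $v$ in the set to be covered, and let $U$ be spanned by the first $p-1$ left singular vectors of $E_v$. For each $i$ there is a unit vector $b_i\in\C^p$ with $\Gamma_ib_i\perp U$. Choose $a_i\in\mathcal N$ within $\tau$ of $b_i$. By \eqref{eq:basic},
\[
\nm{E_{\Gamma_ia_i}^\dagger v}=\nm{E_v^\dagger\Gamma_ia_i}\le\tau\nm{\Gamma_i}+\sqrt D\,\tau\nm{\Gamma_i}\le2\sqrt D\,\tau\nm{\Gamma_i}.
\]
Since $m\ge D$, this gives $\nm{\mathbf E_{\mathbf g(a)}^\dagger v}^2\le8D^2\tau^2$, and so $\dist(v,W_a)\le12D\tau$. Now take a $\tau$-net of the unit ball of each $W_a$. There are at most $(3/\tau)^{2pt+32\rho^2}$ points in all.
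\end{proof}

\subsubsection*{Step 2: descent on the rank}

\begin{lemma}[Descent]\label{lem:descent}
Let $q\ge2$ be an integer, $R=q^2$, $M=\lceil\log(D+1)/\log q\rceil$, $K\ge100$ and $0<\eta\le K^{-5M}$. To each $v$ in a set $X\subset\C^D$ attach linear maps $\Phi_v$ and $J_v$ on $\C^D$, the latter with values in $\C^D$. Assume the following.
\begin{enumerate}
\item Both maps are $K$-Lipschitz in $v$, and $\nm{J_v}\le K$.
\item For all $p\ge1$ and $\tau\in[\eta,1]$, the set $X_p(\tau)=\{v\in X:s_p(\Phi_v)\le\tau\}$ contains a $K\tau$-net of itself with at most $e^{pq}$ points.
\end{enumerate}
Let $\psi_b=w_b+\sigma g_b$ for $b=1,\dots,R$, with fixed $w_b\in\C^D$, independent standard Gaussians $g_b$, and $\sigma\ge1/K$. Call $v\in X$ \emph{feasible} if there are $z_1,\dots,z_R$ with
\[
\nm{z_b}\le4,\qquad\nm{\Phi_vz_b}\le\eta,\qquad\nm{J_vz_b-\psi_b}\le\eta\qquad(b=1,\dots,R).
\]
Then, with probability at least $1-Me^{-R}$, every feasible $v$ has $\nm{\Phi_v}\le K^{5M}\eta$.
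\end{lemma}

\begin{proof}
Put $p_i=\lceil(D+1)/q^i\rceil$ and $\tau_i=K^{5i}\eta$. Then $X_{p_0}(\tau_0)=X$, $p_M=1$ and $p_i\le qp_{i+1}$. Fix $i<M$, so that $\tau_i\le K^{-5}$. It suffices to show that, outside an event of probability $e^{-R}$, every feasible point of $X_{p_i}(\tau_i)$ lies in $X_{p_{i+1}}(\tau_{i+1})$.

Fix a net of $X_{p_i}(\tau_i)$ as in (2). Call a net point $v'$ \emph{large} if $s_{p_{i+1}}(\Phi_{v'})>\tau_{i+1}/2$. For such a point let $V_{v'}$ be the orthogonal complement of the first $p_{i+1}$ right singular vectors of $\Phi_{v'}$. The subspace $J_{v'}V_{v'}$ is deterministic and has codimension at least $p_{i+1}$. A complex Gaussian of variance $\sigma^2$ and any mean has modulus at most $\sigma/e$ with probability at most $e^{-2}$. So all the $\psi_b$ lie within $\sigma/e$ of $J_{v'}V_{v'}$ with probability at most $e^{-2p_{i+1}R}$. The probability that this happens for some large $v'$ is at most
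\[
\exp(p_iq-2p_{i+1}R)\le\exp(-p_{i+1}R)\le e^{-R}.
\]
Exclude that event.

Let $v\in X_{p_i}(\tau_i)$ be feasible, and let $v'$ be a net point within $K\tau_i$ of it. Both $\nm{\Phi_{v'}z_b}$ and $\nm{J_{v'}z_b-\psi_b}$ are at most $\eta+4K^2\tau_i\le5K^2\tau_i$. If $v'$ were large, we would get $\dist(z_b,V_{v'})\le10K^{-3}$, and then for every $b$
\[
\dist(\psi_b,J_{v'}V_{v'})\le10K^{-2}+5K^{-3}\le\sigma/e .
\]
This was excluded. So $v'$ is not large, and $s_{p_{i+1}}(\Phi_v)\le\tau_{i+1}/2+K^2\tau_i\le\tau_{i+1}$.
\end{proof}

We now fix the parameters. Given $\delta\in(0,1/10)$, put
\begin{equation}\label{eq:param}
q=2^{\lceil\delta n\rceil},\quad R=q^2,\quad\beta=2\lceil\delta n\rceil+1,\quad c=\delta/4,\quad\sigma=\eps/\sqrt d,\quad\Lambda=d/\eps .
\end{equation}
Splitting off $\beta$ qubits cuts a vector into $2R$ pieces. For $D\le d$ the number of rounds satisfies $M\le2/\delta+1$. We assume $\eps\ge\exp(-d^c)$, so that $\log\Lambda\le2d^{\delta/4}$ for large $n$. Hence, for any fixed $C'$ and all large $n$,
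\begin{equation}\label{eq:slack}
C'n^3\log^2(3/\tau)\le q\qquad\text{for all }\tau\in[\Lambda^{-C'},1].
\end{equation}
Note also that a set covered by balls of radius $r$ contains a $2r$-net with no more points than there are balls.

\begin{proposition}[Smoothed cyclicity]\label{prop:cyclic}
There is $C=C(\delta)$ such that the following holds for large $n$, with $\mu=\Lambda^{-C}$. Let $1\le\nu\le n-\beta$, and let $\psi=w+\sigma g$ be a vector on $\beta+\nu$ qubits, with $w$ fixed and $g$ standard Gaussian. Outside an event of probability at most $(2/\delta+1)e^{-R}$,
\[
\nm\psi\le3\quad\Longrightarrow\quad\kappa_{j_\star(\nu)+\beta}(\psi)\ge\mu .
\]
\end{proposition}

\begin{proof}
Put $j=j_\star(\nu)$ and write $\psi=\sum_be_b\otimes\psi_b$. Apply Lemma~\ref{lem:descent} to $R$ of the pieces, with $X$ the unit sphere of $\C^D$ and
\[
\Phi_v=(E_v^j)^\dagger,\qquad J_v=I,\qquad K=\Lambda^2,\qquad\eta=K^{-5M}/2 .
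\]
Hypothesis (1) follows from \eqref{eq:basic}, and hypothesis (2) from Lemma~\ref{lem:cover} and \eqref{eq:slack}. Since $\nm{\Phi_v}\ge1$, outside the exceptional event no $v$ is feasible. If $\nm\psi\le3$, the choice $z_b=\psi_b$ shows that each unit vector $v$ has $\nm{E_{\psi_b}^\dagger v}=\nm{E_v^\dagger\psi_b}>\eta$ for some $b$. By \eqref{eq:block}, $\kappa_{j+\beta}(\psi)\ge\eta$.
\end{proof}

\subsubsection*{Step 3: a cyclic vector is rigid}

\begin{lemma}[Almost commuting operators]\label{lem:commute}
Let $T$ be a $D\times D$ matrix with $s_{r+1}(QTQ-T)\le\tau$ for every Pauli string $Q$. Then some $\lambda\in\C$ with $\lvert\lambda\rvert\le\nm T+\sqrt D\tau$ satisfies $s_{1600r+1}(T-\lambda I)\le\sqrt D\tau$. If $r=0$, then $\nm{T-\lambda I}\le\tau$ for $\lambda=\Tr T/D$.
\end{lemma}

\begin{proof}
The average of $QTQ$ over all $Q$ is $(\Tr T/D)I$, which settles $r=0$. If $1600r\ge D$, take $\lambda=0$. Otherwise put $w=800r<D/2$. Since $s_{w+1}(T-\lambda I)\ge\lvert\lambda\rvert-\nm T$, the left side attains its minimum $\theta$ at some $\lambda_0$, and $\lvert\lambda_0\rvert\le\nm T+\theta$. It suffices to prove $\theta\le\sqrt D\tau$. Suppose not, and put $X=(T-\lambda_0I)/\theta$. Then
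\begin{equation}\label{eq:minimal}
1=s_{w+1}(X)\le s_{w+1}(X-zI)\qquad(z\in\C).
\end{equation}
Also $QXQ=X+X_1+X_2$, where $X_1$ has rank at most $r$ and $\Fro{X_2}\le\sqrt D\tau/\theta\le1$.

Let $\Gamma_X$ be the orthogonal projector onto the graph $\{(v,Xv)\}\subset\C^D\otimes\C^2$. With $S=(I+X^\dagger X)^{-1/2}$, the map $v\mapsto(Sv,XSv)$ is an isometry onto this graph. For any matrices $X,Y$, the point $(Sv,XSv)$ is within $\nm{YSv}$ of the graph of $X+Y$. Hence
\[
\Fro{\Gamma_X-\Gamma_{X+Y}}^2=2\Fro{(I-\Gamma_{X+Y})\Gamma_X}^2\le2\min\{\operatorname{rank}Y,\ \Fro Y^2\}.
\]
Using this twice gives $\Fro{\Gamma_X-\Gamma_{QXQ}}\le\sqrt{2r}+\sqrt2\le\sqrt{8r}$.

The average of $\Gamma_{QXQ}=(Q\otimes I)\Gamma_X(Q\otimes I)$ over $Q$ is $I\otimes\pi$, where $\pi$ is a $2\times2$ density matrix. Let $p\le1/2$ be its smaller eigenvalue. Averaging is an orthogonal projection for the Frobenius inner product, so
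\[
8r\ge\Fro{\Gamma_X-I\otimes\pi}^2=D-D\Tr\pi^2=2Dp(1-p)\ge Dp .
\]
Let $(\bar a,\bar b)$ be a unit eigenvector of $\pi$ for $p$. Then $\Fro{(aI+bX)S}^2=Dp\le8r$, so at most $w$ singular values of $(aI+bX)S$ exceed $1/10$. As $\nm{S^{-1}v}\le\nm v+\nm{Xv}$, there is a subspace $V$ of codimension at most $w$ with
\[
\nm{(aI+bX)v}\le\tfrac1{10}\bigl(\nm v+\nm{Xv}\bigr)\qquad(v\in V).
\]
By \eqref{eq:minimal} and $2w<D$, some nonzero $v\in V$ has $\nm{Xv}\le\nm v$. This gives $\lvert a\rvert\le\lvert b\rvert+1/5$, hence $\lvert b\rvert\ge3/5$. Put $z=-a/b$, so that $\lvert z\rvert\le4/3$. For all $v\in V$,
\[
\nm{(X-zI)v}\le\tfrac16\bigl(\tfrac73\nm v+\nm{(X-zI)v}\bigr).
\]
Thus $s_{w+1}(X-zI)\le7/15$, contradicting \eqref{eq:minimal}.
\end{proof}

\begin{lemma}[Rigidity]\label{lem:rigid}
Let $\psi\in\C^D$ have $\kappa_{h-1}(\psi)\ge\mu>0$. Let $\Pi$ be the orthogonal projector onto $\ker E^h_\psi$, and put $Z_\varphi=E^h_\varphi\Pi$ for $\varphi\in\C^D$.
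\begin{enumerate}
\item[(a)] $\dist(\varphi,\C\psi)\le\bigl(1+(2\nu+1)\nm\psi/\mu\bigr)\nm{Z_\varphi}$.
\item[(b)] Let $\nm\psi\le3$, $\nm\varphi\le4$, $\mu\le1$ and $s_p(Z_\varphi)\le\tau\le1$. Put $B=10\nu D/\mu$. Then some $\lambda$ with $\lvert\lambda\rvert\le B$ has $s_{1601\nu p}(E^h_{\varphi-\lambda\psi})\le B\tau$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $F:\C^D\to\Oc_{h-1}$ be the pseudoinverse of $E_\psi^{h-1}$. Then $F(v)\psi=v$ and $\nm F\le1/\mu$. Define $Tv=F(v)\varphi$, so that $\nm T\le\sqrt D\nm\varphi/\mu$.

Let $Q$ be a single-site Pauli. The map $v\mapsto QF(v)-F(Qv)$ has norm at most $2/\mu$, and its values lie in $\Oc_h$ and annihilate $\psi$. Composing it with $Z_\varphi$ gives $QT-TQ$. So $s_p(Z_\varphi)\le\tau$ implies $s_p(QTQ-T)\le2\tau/\mu$. For a general Pauli string $Q$, the difference $QTQ-T$ telescopes into at most $\nu$ unitary conjugates of single-site differences. Hence
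\begin{equation}\label{eq:comm}
s_{\nu(p-1)+1}(QTQ-T)\le2\nu\tau/\mu .
\end{equation}
For $A\in\Oc_h$ the operator $A-F(A\psi)$ annihilates $\psi$. Therefore, for every $\lambda$,
\begin{equation}\label{eq:decomp}
E^h_{\varphi-\lambda\psi}=Z_\varphi\,(\mathrm{id}-FE_\psi^h)+(T-\lambda I)E^h_\psi .
\end{equation}
For (a), take $p=1$ and $\tau=\nm{Z_\varphi}$. Lemma~\ref{lem:commute} gives $\lambda$ with $\nm{T-\lambda I}\le2\nu\tau/\mu$. Now evaluate \eqref{eq:decomp} at $A=I$.

For (b), take $\lambda$ from Lemma~\ref{lem:commute} applied to \eqref{eq:comm}. Then $\lvert\lambda\rvert\le(4+2\nu)\sqrt D/\mu\le B$. The first term of \eqref{eq:decomp} is within $(1+3\sqrt D/\mu)\tau$ of rank $p-1$. The second is within $6\nu D\tau/\mu$ of rank $1600\nu(p-1)$. Adding them proves the claim.
\end{proof}

\subsubsection*{Step 4: stability at half the weight}

\begin{proposition}\label{prop:coarse}
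Let $\alpha\in(\as,1]$ and $k\ge\alpha n$, and use \eqref{eq:param} with $\delta=(\alpha-\as)/10$. Let $x$ be as in Assumption~\ref{as:smooth}. There is $C_1=C_1(\alpha)$ such that, with $B_1=\Lambda^{C_1}$ and $\eta_0=B_1^{-3}$, the following holds for large $n$ with probability at least $1-\exp(-d^c)$. We have $1/B_1\le\nm x\le3$, and for all $z\in\C^d$,
\begin{equation}\label{eq:coarse}
\nm z\le4,\quad\Delta_k(z,x)\le\eta_0\qquad\Longrightarrow\qquad\varrho(z,x)\le B_1\eta_0 .
\end{equation}
\end{proposition}

\begin{proof}
Write $a\lesssim b$ for $a\le\Lambda^Cb$, where $C$ depends on $\delta$ and not on $C_1$. We choose $C_1$ at the end, and then take $n$ large. In this proof $h=j_\star(n-2\beta)+\beta+1$. By \eqref{eq:jstar}, $h+\beta\le k$.

Write $x=\sum_{b=0}^{2R-1}e_b\otimes\psi_b$ with $\psi_b\in\C^D$, $D=2^{n-\beta}$, and put $\psi=\psi_0$. Gaussian concentration gives $\nm x\le3$ except with probability $e^{-d}$. By Proposition~\ref{prop:cyclic}, at the cost of its exceptional probability we may condition on a value of $\psi$ with $\nm\psi\le3$ and $\kappa_{h-1}(\psi)\ge\mu$. This does not change the law of the other pieces. It implies $\nm x\ge\nm\psi\ge\mu/\sqrt d$ and $m_h(n-\beta)\ge D$. All orbit maps below have superscript $h$.

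\emph{The descent.} We apply Lemma~\ref{lem:descent} to $\psi_1,\dots,\psi_R$, with $X=\{\varphi:\nm\varphi\le4\}$ and
\[
\Phi_\varphi=Z_\varphi^\dagger=\Pi E_\varphi^\dagger,\qquad J_\varphi=(E_\psi E_\psi^\dagger)^{-1}E_\psi E_\varphi^\dagger,\qquad\eta=d\eta_0/\mu .
\]
Both maps are real-linear in $\varphi$, with norm at most $\sqrt D\nm\varphi/\mu$. If $s_p(\Phi_\varphi)\le\tau\le1$, Lemma~\ref{lem:rigid}(b) lets us write
\[
\varphi=\lambda\psi+4Bv,\qquad\lvert\lambda\rvert\le B,\qquad\nm v\le1,\qquad s_{1601np}(E_v)\le\tau .
\]
Cover the possible $v$ by Lemma~\ref{lem:cover}, and the possible $\lambda$ by $(3/\tau)^2$ discs of radius $B\tau$. This covers $X_p(\tau)$ by $\exp(Cpn^3\log^2(3/\tau))$ balls of radius $55BD\tau$. By \eqref{eq:slack}, both hypotheses of the lemma hold with some $K\lesssim1$. The condition $\eta\le K^{-5M}$ holds once $C_1$ is large. Outside an event of probability $Me^{-R}$, every feasible $\varphi$ therefore has $\nm{Z_\varphi}\lesssim\eta_0$. The three exceptional probabilities sum to at most $\exp(-d^c)$.

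\emph{A competitor is feasible.} Let $z=\sum_be_b\otimes\varphi_b$ satisfy the hypothesis of \eqref{eq:coarse}, and put $\varphi=\varphi_0$. By \eqref{eq:unit}, $\lvert\varphi^\dagger P\varphi_b-\psi^\dagger P\psi_b\rvert\le\eta_0$ for all $b$ and all $P\in\Pc_h$. Hence
\begin{equation}\label{eq:cross}
\bigl\lvert\nm\varphi^2-\nm\psi^2\bigr\rvert\le\eta_0,\qquad\nm{E_\varphi^\dagger\varphi_b-E_\psi^\dagger\psi_b}\le d\eta_0 .
\end{equation}
We have $\Pi E_\psi^\dagger=0$ and $\nm{(E_\psi E_\psi^\dagger)^{-1}E_\psi}\le1/\mu$. So $\varphi$ is feasible with $z_b=\varphi_b$.

\emph{From one piece to all.} By Lemma~\ref{lem:rigid}(a), $\nm{\varphi-\lambda\psi}\lesssim\eta_0$ for some $\lambda$. The first inequality in \eqref{eq:cross} and $\nm\psi\ge\mu/\sqrt d$ give $\bigl\lvert\lvert\lambda\rvert-1\bigr\rvert\lesssim\eta_0$, so we may take $\lvert\lambda\rvert=1$. Then, for every $b$,
\[
\mu\nm{\varphi_b-\lambda\psi_b}\le\nm{E_{\lambda\psi}^\dagger\varphi_b-E_\psi^\dagger\psi_b}\le d\eta_0+4\sqrt d\,\nm{\varphi-\lambda\psi}\lesssim\eta_0 .
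\]
Thus $\nm{z-\lambda x}\lesssim\eta_0$. Choosing $C_1$ larger than all the implied exponents completes the proof.
\end{proof}

\subsection{Proofs of the statements of Section~\ref{sec:main}}

\begin{proof}[Proof of Theorem~\ref{thm:stable}]
Work on the event of Proposition~\ref{prop:coarse}; we may assume $B_1\ge8$. The seminorm $\mathcal D(v)=\max_{P\in\Pc_k}\lvert2\operatorname{Re}x^\dagger Pv\rvert$ satisfies
\[
\lvert\Delta_k(x+v,x)-\mathcal D(v)\rvert\le\nm v^2 .
\]
Let $x^\dagger v$ be real and $\nm v=2B_1\eta_0$, which is less than $\nm x$. Then $x^\dagger(x+v)>0$, so $\varrho(x+v,x)=\nm v>B_1\eta_0$. By \eqref{eq:coarse}, $\Delta_k(x+v,x)>\eta_0$, and so $\mathcal D(v)\ge\eta_0-4B_1^2\eta_0^2\ge\eta_0/2$. By homogeneity, $\mathcal D(v)\ge\nm v/(4B_1)$ whenever $x^\dagger v$ is real.

Now let $\nm z\le4$. Choose its phase so that $x^\dagger z\ge0$, and put $v=z-x$, so that $\nm v=\varrho(z,x)\le7$. If $\Delta_k(z,x)\le\eta_0$, then $\nm v\le B_1^{-2}$ by \eqref{eq:coarse}, and
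\[
\Delta_k(z,x)\ge\nm v/(4B_1)-\nm v^2\ge\nm v/(8B_1).
\]
Otherwise $\Delta_k(z,x)>\eta_0\ge\eta_0\nm v/7$. In both cases $\Delta_k(z,x)\ge\varrho(z,x)/(7B_1^3)$. Taking $z=\nm xu$ gives $\Delta_k(u,\us)\ge\varrho(u,\us)/(21B_1^3)$, which proves \eqref{eq:stable}.

For the converse, $m_k<2d-2$ for large $n$. The data define a real analytic map to $\R^{m_k}$ from the projective space of $\C^d$, a connected manifold of real dimension $2d-2$. Its differential attains its largest rank on an open set of full measure. By the constant rank theorem, the fibre through each point of that set has positive dimension. The law of $\us$ is absolutely continuous, so $\us$ lies in that set almost surely.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:gap}]
The matrix $G=(E^h_{\us})^\dagger E^h_{\us}$ has rank $d$. So $\Pi$ projects onto $\ker E^h_{\us}$, and $H\us=0$. For a unit vector $u$, Lemma~\ref{lem:rigid}(a) gives
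\[
f(u)=\Fro{Z_u}^2\ge\nm{Z_u}^2\ge\gamma\dist(u,\C\us)^2=\gamma\,(1-\lvert\us^\dagger u\rvert^2).\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:landscape}]
Use \eqref{eq:param} with $\delta=(\alpha-2\as)/10$. By \eqref{eq:jstar}, $j_\star(n-\beta)+\beta\le\lfloor k/2\rfloor-1$ for large $n$. Apply Proposition~\ref{prop:cyclic} to $x$. With probability at least $1-\exp(-d^c)$ we have $\nm x\le3$ and $\kappa\ge\mu/3$, which gives the bounds on $\kappa$ and $\gamma$.

The stationary points of $f$ on the sphere are the unit eigenvectors of $H$. By Lemma~\ref{lem:gap}, $\ker H=\C\us$, and every other eigenvector is orthogonal to $\us$ with eigenvalue at least $\gamma$. The identity along the great circle follows from $H\us=0$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:ae}]
Split off $\beta=O(\log n)$ qubits, with $2^\beta\ge\lceil C_0n^2\rceil$. Lemma~\ref{lem:span} and \eqref{eq:block} give a vector $x$ with $\kappa_j(x)>0$ for $j=j_\star(n-\beta)+\beta\le\as n+O(\log n)$. So some $d\times d$ minor of $E_x^j$ is a nonzero homogeneous polynomial in $x$, and $\kappa_j(\us)>0$ for almost every $\us$. If $k\ge2j+2$, Lemma~\ref{lem:gap} shows that $\us$ is the unique ground state of $H\in\Oc_k$. A density matrix $M$ with the same marginals has $\Tr(HM)=0$, hence $M=\us\us^\dagger$.
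\end{proof}

\section{Proofs for Section~\ref{sec:alg}}\label{app:alg}

\begin{proof}[Proof of Proposition~\ref{prop:alg}]
Hats denote objects built from $\hat y$. We have $\nm{\hat G-G}\le m\xi\le\kappa^2/4$, and the nonzero eigenvalues of $G$ are at least $\kappa^2$. The Davis--Kahan theorem \cite[Theorem VII.3.1]{bhatia} gives $\nm{\hat\Pi-\Pi}\le m\xi/(\kappa^2-m\xi)\le2m\xi/\kappa^2$. Since $u^\dagger(\hat H-H)u=\Tr\bigl(E_u(\hat\Pi-\Pi)E_u^\dagger\bigr)$,
\[
\nm{\hat H-H}\le\omega:=2m^2\xi/\kappa^2\le\gamma/4 .
\]
So the two lowest eigenvalues of $\hat H$ differ by at least $\gamma/2$. By Davis--Kahan again, its ground state $\hat u$ satisfies $\sin\angle(\hat u,\us)\le2\omega/\gamma$.

Iteration \eqref{eq:fgd} is the power method for $I-\hat H/m$, whose eigenvalues lie in $[0,1]$. Each step multiplies $\tan\angle(u^{(t)},\hat u)$ by at most $1-\gamma/(2m)$. Also $\mathbb P[\lvert\hat u^\dagger u^{(0)}\rvert^2\le\rho/d]=1-(1-\rho/d)^{d-1}\le\rho$. The sine of the angle is the trace distance, so the triangle inequality gives the first claim.

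For the second, let $G_M$ be the moment matrix of $M$. Then
\[
\gamma(1-\us^\dagger M\us)\le\Tr(HM)=\Tr\bigl(\Pi(G_M-G)\bigr)\le m^2\xi .\qedhere
\]
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:trap}]
\emph{A cycle of words.} Put $\ell=256$. For large $N$ there are words $c_i\in\{0,1\}^n$, $i\in\mathbb Z_\ell$, with the following properties, where $S_i$ is the set of positions at which $c_i$ and $c_{i+1}$ differ.
\begin{enumerate}
\item[(i)] Neighbours on the cycle are at Hamming distance between $n/3$ and $N$. All other pairs are at distance greater than $N$.
\item[(ii)] $\lvert S_i\cup S_{i'}\rvert>N$ for $i\ne i'$.
\item[(iii)] No third word agrees on $S_i$ with $c_i$ or with $c_{i+1}$.
\end{enumerate}
To see this, draw the $n$ coordinates independently. For each coordinate, draw the $\ell$ bits, written as signs $s_i$, from the density $1+\theta\sum_{i<i'}\pm s_is_{i'}$ relative to the uniform law. Here $\theta=\ell^{-2}$, and the sign is $+$ exactly for neighbours. Two bits differ with probability $(1-\theta)/2$ for neighbours and $(1+\theta)/2$ otherwise. Any four bits have joint density between $1-6\theta$ and $1+6\theta$. The law of large numbers gives (i)--(iii).

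Put $u_0=\ell^{-1/2}\sum_ie_{c_i}$, and let $L_0$ be the max-sliced loss with truth $u_0$. Each string in $\Pc_N$ is a $\pm1$-valued function of the outcome of some setting, so $\Delta_N(u,u_0)\le L_0(u)$.

\emph{A winding number.} Let $L_0(u)\le\eta:=1/(8\ell)$, and write $u=\sum_ia_ie_{c_i}+w$ with $w$ orthogonal to the $e_{c_i}$. Measure a uniformly random set of $N$ qubits in the standard basis. For the state $u$, the outcome matches no word with probability at most $\eta$. A bit string at distance $r$ from a word matches that word with probability at most $2^{-r}$, and at most one word is closer to it than $n/6$. So a string that is not a word matches some word with probability at most $\frac12+\ell2^{-n/6}\le\frac23$. Hence $\nm w^2\le3\eta$.

Let $O_i$ be the matrix unit on $S_i$ that maps the restriction of $c_{i+1}$ to that of $c_i$. By (iii), $O_i$ and $O_i^\dagger$ preserve the span of the words, and $u^\dagger O_iu=\bar a_ia_{i+1}+w^\dagger O_iw$. By \eqref{eq:unit},
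\[
\lvert\bar a_ia_{i+1}-1/\ell\rvert\le\eta+3\eta=1/(2\ell).
\]
Therefore $W(u)=\frac1{2\pi}\sum_i\operatorname{Arg}(\bar a_ia_{i+1})$ is continuous on $\{L_0\le\eta\}$. It is an integer, because the product of the $\bar a_ia_{i+1}$ is positive. It does not depend on the global phase, and $W(u_0)=0$.

\emph{A twisted state.} Put $v=\ell^{-1/2}\sum_re^{2\pi\mathrm ir/\ell}e_{c_r}$. Take the partial trace of $vv^\dagger-u_0u_0^\dagger$ onto any $N$ qubits. The diagonal terms cancel. By (i) and (ii), the off-diagonal terms of at most one pair of neighbours survive. The trace norm of the result is at most $4\pi/\ell^2$. So $L_0(v)\le4\pi/\ell^2<0.05/\ell$, and $W(v)=1$.

\emph{The trap.} Let $\nm{\us-u_0}\le10^{-5}$. Then $\lvert L-L_0\rvert\le2\nm{\us-u_0}<0.02/\ell$ everywhere. Let $\bar u$ minimize $L$ on the compact set $\mathcal K=\{L_0\le\eta,\ W=1\}$, which contains $v$. Then $L_0(\bar u)<0.09/\ell<\eta$. So $\mathcal K$ is a neighbourhood of $\bar u$ in $\Sph_d$, and $\bar u$ is a local minimum of $L$.

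The cap of radius $10^{-5}$ around $u_0$ is connected and lies in $\{L_0\le\eta\}$. Hence $W(\us)=0$, and $\bar u$ is not a multiple of $\us$. By Corollary~\ref{cor:ae}, for almost every $\us$ this implies $L(\bar u)\ge\Delta_N(\bar u,\us)>0$.
\end{proof}

\begin{thebibliography}{99}\small
\bibitem{bhatia} R.~Bhatia. \emph{Matrix Analysis}. Springer, 1997.
\bibitem{cramer} M.~Cramer et al. Efficient quantum state tomography. \emph{Nat. Commun.} 1, 149 (2010).
\bibitem{cf} R.~Curto and L.~Fialkow. Solution of the truncated complex moment problem for flat data. \emph{Mem. Amer. Math. Soc.} 119 (1996).
\bibitem{hclz} S.~Huang, J.~Chen, Y.~Li and B.~Zeng. Quantum state tomography for generic pure states. \emph{Sci. China Phys. Mech. Astron.} 61, 110311 (2018).
\bibitem{hg} F.~Huber and O.~G\"uhne. Characterizing ground and thermal states of few-body Hamiltonians. \emph{Phys. Rev. Lett.} 117, 010403 (2016).
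\bibitem{jl} N.~S. Jones and N.~Linden. Parts of quantum states. \emph{Phys. Rev. A} 71, 012324 (2005).
\bibitem{kajisa} T.~Kajisa. Rank-one factored gradient descent without restricted isometry: application to quantum pure state tomography on multi-qubits. arXiv:2610.34696 (2026).
\bibitem{kp} D.~Kazhdan and A.~Polishchuk. Almost invariant subspaces and operators. arXiv preprint (2021).
\bibitem{kyrillidis} A.~Kyrillidis, A.~Kalev, D.~Park, S.~Bhojanapalli, C.~Caramanis and S.~Sanghavi. Provable quantum state tomography via non-convex methods. arXiv:1711.02524 (2017).
\bibitem{lw} N.~Linden and W.~K. Wootters. The parts determine the whole in a generic pure quantum state. \emph{Phys. Rev. Lett.} 89, 277906 (2002).
\bibitem{liu} Y.-K. Liu. Universal low-rank matrix recovery from Pauli measurements. \emph{NeurIPS} (2011).
\bibitem{pna} S.~Pironio, M.~Navascu\'es and A.~Ac\'in. Convergent relaxations of polynomial optimization problems with noncommuting variables. \emph{SIAM J. Optim.} 20, 2157 (2010).
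\bibitem{qr} X.-L. Qi and D.~Ranard. Determining a local Hamiltonian from a single eigenstate. \emph{Quantum} 3, 159 (2019).
\bibitem{rv} M.~Rudelson and R.~Vershynin. The Littlewood--Offord problem and invertibility of random matrices. \emph{Adv. Math.} 218, 600 (2008).
\bibitem{sst} A.~Sankar, D.~Spielman and S.-H. Teng. Smoothed analysis of the condition numbers and growth factors of matrices. \emph{SIAM J. Matrix Anal. Appl.} 28, 446 (2006).
\bibitem{st} D.~Spielman and S.-H. Teng. Smoothed analysis of algorithms: why the simplex algorithm usually takes polynomial time. \emph{J. ACM} 51, 385 (2004).
\bibitem{tropp} J.~A. Tropp. User-friendly tail bounds for sums of random matrices. \emph{Found. Comput. Math.} 12, 389 (2012).
\bibitem{wsg} D.~Wiley, S.~Strogatz and M.~Girvan. The size of the sync basin. \emph{Chaos} 16, 015103 (2006).
\bibitem{whg} N.~Wyderka, F.~Huber and O.~G\"uhne. Almost all four-particle pure states are determined by their two-body marginals. arXiv:1703.10950 (2017).
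\bibitem{yw} N.~Yu and T.-C. Wei. Learning marginals suffices! arXiv:2303.08938 (2023).
\bibitem{yscz} W.~Yu, F.~Shi, G.~Chiribella and Q.~Zhao. Quantum state determinability from local marginals is universally robust. arXiv:2604.05508 (2026).
\bibitem{zsz} W.~Zhang, F.~Shi and X.~Zhang. Almost all even-particle pure states are determined by their half-body marginals. arXiv:2401.07499 (2024).
\end{thebibliography}
\end{document}
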